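\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\usepackage{algorithm}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\I{\mathrm{I}}
\def\F{{\mathrm{F}}}
\def\t{{\scriptscriptstyle\top}}
\def\eps{\epsilon}
\def\tree{\mathcal{T}}
\def\model{\mathcal{M}}
\def\basis{\mathcal{F}}
\def\pmin{p_{\min}}
\newcommand\dotp[1]{\langle #1 \rangle}
\DeclareMathOperator{\Pairs}{Pairs}
\DeclareMathOperator{\Triples}{Triples}
\DeclareMathOperator{\Quad}{Quadruples}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\pa}{pa}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Spectral Algorithm for Latent Dirichlet-Tree Allocation}
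\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linearly independent topics can be recovered from trigram statistics when the
topic proportions are Dirichlet distributed. That prior makes every two topics
negatively correlated. The Dirichlet-tree prior lifts this restriction by
arranging the topics in a hierarchy, at the price of hiding a tree, with one
concentration parameter per node, in the moments.

We give a polynomial-time spectral algorithm that recovers the topics, the
tree, and all the parameters of an arbitrary Dirichlet-tree prior. It assumes
only that the $k\ge3$ topics are linearly independent. It uses four words per
document, and three if the tree is known to have no node whose children are
exactly two leaves. Both lengths are optimal. Latent Dirichlet allocation is
the case of a tree of depth one. The method rests on an identity: the
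commutators of the slices of the whitened third moment form an operator that is
diagonal in a basis adapted to the hidden tree. From $N$ documents the error is
$N^{-1/2}$ times a fixed polynomial in the natural condition parameters, for
trees of any depth and with no separation between the levels.
\end{abstract}

\section{Introduction}

Topic models explain which words occur together by a small number of hidden
themes. A topic is a distribution over the vocabulary, each document draws its
own topic proportions from a prior, and the task is to estimate the topics from
the words alone. In latent Dirichlet allocation (LDA) the prior is a Dirichlet
distribution \citep{BNJ03}.

Real topics come in families: a document about baseball is more likely than
others to mention football. A Dirichlet prior cannot express this. A classical
remedy is the Dirichlet-tree distribution \citep{Dennis91,Minka99}, which divides
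a document among broad subjects, divides each share among narrower subjects, and
so on, using an independent Dirichlet vector at every step. The resulting topic
model is usually fitted by approximate Bayesian inference \citep{TS07,WB26}.

For LDA, the method of moments offers a guarantee. \citet{AFHKL12} proved that
if the topics are linearly independent and the total concentration $\alpha_0$
is known, then their Excess Correlation Analysis (ECA) recovers the topics and
the prior from three words per document. ECA subtracts from the moments a
correction, determined by $\alpha_0$, after which all slices of the third moment
can be diagonalized together. This paper extends their theorem to every
Dirichlet-tree prior, with nothing about the prior known in advance. We leave
the central moments uncorrected, and read the hierarchy from the way their
slices fail to commute.

\subsection{Summary of Contributions}

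Call a node a \emph{cherry} if its children are exactly two leaves. We first
show that three words per document determine the whole model among trees
without cherries, and we give a spectral algorithm that finds it
(Theorem~\ref{thm:three}). This class contains LDA with $k\ge3$ topics and
unknown $\alpha_0$, along with hierarchies of any depth. So the data and the rank
assumption that ECA uses suffice for a much larger family of priors. The result
holds for all parameter values, not just generic ones.

Our main theorem covers all trees, using a fourth word
(Theorem~\ref{thm:four}). The fourth word is necessary: in the full family, no
model with positive word probabilities is determined by its trigrams. For such
models, even when the tree is given, three words suffice only if it has no
cherry, and two words never suffice (Theorem~\ref{thm:lower}).

Last, we analyze the algorithm on sampled documents (Theorem~\ref{thm:samples}).
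The error bound has the rate $N^{-1/2}$ and does not involve the vocabulary size.
Errors do not compound exponentially along the tree. Nor do the levels of the
hierarchy have to be statistically detectable: nodes that are too faint to be
seen are dropped, and the topics are still estimated at the same rate.

\subsection{Related Work}

For the Dirichlet prior, \citet{AGHKT14} made the decomposition step of ECA more
robust with a tensor power method. \citet{Jiang26} removed the need to know
$\alpha_0$ when $k\ge3$, by showing that it is the only value for which the
corrected moment operators commute. This is the closest earlier result. The idea
of learning about the prior from commutators comes from there, and for a tree of
depth one our identity \eqref{eq:comm} is a version of Jiang's formula.
\citet{DCTN25} and \citet{NH26} go in another direction. They keep the Dirichlet
prior and drop linear independence, obtaining identifiability from $2k-1$ words
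when $\alpha_0$ is known and from $2k$ words when it is not.

Most guarantees for correlated topics restrict the topic matrix, through anchor
words \citep{AGM12} or sparsity and expansion \citep{AHJK12}, or else let the
documents grow long \citep{CHYL21}. \citet{AA17} need neither. They extend the
correction in ECA to normalized infinitely divisible priors, with coefficients
computed from the underlying L\'evy process. That family has no hidden hierarchy.

\citet{WLSH14} study the same generative model as we do and propose to apply the
LDA tensor decomposition recursively from the root. Their recursion is based on
replacing a subtree by a single leaf that carries its mean topic. This preserves
the first moment but lowers the rank of the second, so exact recovery requires a
different argument. \citet{CLN24} treat another hierarchical model, in which a
document uses the topics on one path of a tree. We know of no earlier proof that
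Dirichlet-tree topic models can be identified from documents of bounded length
under a rank assumption alone.

Several of our tools are standard. Whitening and diagonalizing a random slice are
as in ECA. Commutators of slices go back to \citet{Strassen83}. Finding blocks
from a random matrix that nearly commutes with the data follows \citet{MM11}.
Fitting a beta law with unknown endpoints to four moments is due to
\citet{Pearson95}.

\section{The Dirichlet-Tree Model}\label{sec:model}

Let $\tree$ be a tree with root $r$ and leaves $1,\dots,k$, in which every
internal node has at least two children. We assume $k\ge3$ (for $k=2$ the model
below is LDA) and put $n=k-1$. Write $\ch(v)$ for the children of $v$ and
$\pa(v)$ for its parent. We write $w\prec v$ if $w$ is a strict descendant of $v$,
and $v\wedge w$ for the lowest common ancestor.

Each node $c\ne r$ has a parameter $\alpha_c>0$. For internal $v$ and
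$c\in\ch(v)$, let
\[
a_v:=\sum_{c'\in\ch(v)}\alpha_{c'},\qquad \pi_c:=\frac{\alpha_c}{a_v}.
\]
Independently at each internal node $v$, draw $(\phi_c)_{c\in\ch(v)}$ from the
Dirichlet distribution with parameters $(\alpha_c)_{c\in\ch(v)}$. Set $h_r=1$
and $h_c=h_{\pa(c)}\phi_c$. The topic proportions are $h=(h_1,\dots,h_k)^\t$.

The topics are the columns $O_1,\dots,O_k$ of $O\in\R^{d\times k}$. Given $h$, the
words $x_1,x_2,\dots$ are independent draws from the distribution $Oh$, encoded as
standard basis vectors of $\R^d$.

\begin{assumption}\label{as:rank}
The columns of $O$ are linearly independent.
\end{assumption}

To \emph{delete} an internal node $v\ne r$ is to attach its children to its
parent, keeping all remaining parameters. If $a_v=\alpha_v$, this leaves the law
of $h$ unchanged, by the aggregation property of the Dirichlet distribution. We
call such a node \emph{trivial}. Without loss of generality, the true tree has no
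trivial nodes. Some familiar priors are special cases.

{\bf Latent Dirichlet allocation:} All leaves are children of the root, and
$a_r=\alpha_0$.

{\bf Topics in families:} The children of the root are families of topics. Two
leaves $i,j$ in the family $v$ satisfy
\[
\frac{\E[h_ih_j]}{\E[h_i]\E[h_j]}
=\frac{a_r}{a_r+1}\cdot\frac{\alpha_v+1}{\alpha_v}\cdot\frac{a_v}{a_v+1},
\]
so they are positively correlated when $a_v$ is large.

{\bf The generalized Dirichlet prior:} The tree is binary and its internal nodes
form a path \citep{CM69}. It has depth $k-1$ and one cherry.

\medskip
We use the moments
\begin{align*}
\mu&:=\E[x_1], &
\Triples(y)&:=\E[(x_1-\mu)(x_2-\mu)^\t\dotp{y,x_3-\mu}],\\
\Pairs&:=\E[(x_1-\mu)(x_2-\mu)^\t], &
\Quad&:=\E[x_1\otimes x_2\otimes x_3\otimes x_4].
\end{align*}
By conditional independence, each word may be replaced by $Oh$ in these
formulas. We take that as the definition when $O$ is an arbitrary real matrix
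satisfying Assumption~\ref{as:rank}. Such \emph{signed} models arise as an
intermediate step, and all of Section~\ref{sec:alg} applies to them.

The kernel of $\Cov(h)$ is spanned by the all-ones vector, so $\Pairs$ has rank
$n$ and its range is spanned by the differences $O_i-O_j$. A \emph{whitening
matrix} is any $W\in\R^{d\times n}$ with this range and with $W^\t\Pairs W=\I$.
On this range, $(W^+)^\t W^\t$ is the identity, where $W^+$ is the pseudo-inverse.

\section{Identifiability}\label{sec:ident}

We begin with what short documents cannot reveal. A cherry contributes a beta
variable on a segment with unknown endpoints. This has four parameters, which is
one too many for three moments. To make this precise, define
\[
g(a):=\frac{4(a+1)}{(a+2)^2}=1-\Bigl(\frac{a}{a+2}\Bigr)^2,
\]
a decreasing bijection from $(0,\infty)$ onto $(0,1)$.

A beta variable with mean $\pi$ and parameter sum $a$ has variance
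$\sigma^2=\pi(1-\pi)/(a+1)$ and skewness
$\gamma=\sqrt{g(a)}\,(1-2\pi)/\sqrt{\pi(1-\pi)}$. For fixed $a$, the map
$\pi\mapsto\gamma$ is a bijection from $(0,1)$ onto $\R$. Let $Z_{a,\gamma}$ be
this variable standardized to mean $0$ and variance $1$. Its support has endpoints
$z_+=(1-\pi)/\sigma$ and $z_-=-\pi/\sigma$, which are the roots of
\begin{equation}\label{eq:roots}
z^2-\tfrac12(a+2)\gamma z-(a+1)=0.
\end{equation}
The classical formula for the kurtosis of a beta law reads
\begin{equation}\label{eq:kurt}
\E[Z_{a,\gamma}^4]=3+\tfrac32\gamma^2-\frac{6+\frac32\gamma^2}{a+3}.
\end{equation}

\begin{definition}[Resetting a cherry]
Let $v$ be a cherry with leaves $i,j$, and let $\sigma^2$ and $\gamma$ be the
variance and skewness of $\phi_i$. Write
\[
\phi_iO_i+\phi_jO_j=O_v+Z_{a_v,\gamma}\,y_v,\qquad
O_v:=\pi_iO_i+\pi_jO_j,\quad y_v:=\sigma(O_i-O_j).
\]
To \emph{reset} $v$ to $a>0$ is to replace $Z_{a_v,\gamma}$ by $Z_{a,\gamma}$.
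Explicitly, with $z_\pm$ the roots of \eqref{eq:roots}, the two topics become
$O_v+z_+y_v$ and $O_v+z_-y_v$. Their parameters become $-az_-/(z_+-z_-)$ and
$az_+/(z_+-z_-)$, respectively. Everything else is unchanged.
\end{definition}

\begin{lemma}\label{lem:reset}
Resetting $v$ to $a$ preserves $\range(O)$, $\mu$, $\Pairs$ and $\Triples$. It adds
\[
\E[h_v^4]\,\bigl(6+\tfrac32\gamma^2\bigr)
\Bigl(\frac1{a_v+3}-\frac1{a+3}\Bigr)\,y_v^{\otimes4}
\]
to $\Quad$.
\end{lemma}

\begin{proof}
The old and the new pair of topics both span the same plane as $O_v$ and $y_v$. We
can write $Oh=Y+h_vZy_v$, where $Z=Z_{a_v,\gamma}$ is independent of $(Y,h_v)$.
Resetting preserves the first three moments of $Z$ and changes the fourth
according to \eqref{eq:kurt}. Now expand the tensor powers of $Y+h_vZy_v$.
\end{proof}

\begin{theorem}[Necessary document lengths]\label{thm:lower}
Take any model in which all entries of $O$ are positive.
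\begin{itemize}
\item (Two Words) A continuum of models with the same prior and different sets of
topics have the same law of $(x_1,x_2)$.
\item (Three Words) A continuum of Dirichlet-tree models with different sets of
topics have the same law of $(x_1,x_2,x_3)$. If $\tree$ has a cherry, they can all
be taken on the tree $\tree$.
\end{itemize}
\end{theorem}

\begin{proof}
For the first claim, replace each $O_i$ by $\mu+(W^+)^\t QW^\t(O_i-\mu)$, where $Q$
is a rotation of $\R^n$ near the identity. This preserves $\mu$ and $\Pairs$.

For the second, suppose first that there is no cherry. A deepest internal node then
has at least three children, all leaves, and we insert a trivial node above two of
them. So we may assume there is a cherry $v$. Reset it to any $a$ near $a_v$ and apply
Lemma~\ref{lem:reset}. The topics move because $z_+z_-=-(a+1)$.

In both cases the column sums stay equal to $1$. A small enough change keeps the
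entries positive and the columns independent, and no permutation of the columns can
undo it.
\end{proof}

\section{Excess Correlation Analysis on Trees}\label{sec:alg}

Fix a whitening matrix $W$. For $x\in\R^n$, define the symmetric $n\times n$ slice
\[
T(x):=W^\t\Triples(Wx)W .
\]
Note that $T(x)y=T(y)x$. Write $x\wedge y:=xy^\t-yx^\t$ and $[A,A']:=AA'-A'A$. Since
$[T(x),T(y)]$ is bilinear and alternating, there is a unique linear operator $R$ on
antisymmetric matrices with
\[
R(x\wedge y)=[T(x),T(y)].
\]
A symmetric matrix $H$ acts on antisymmetric matrices by $L_H(A):=HA+AH$. Set
\[
D(H):=RL_H-L_HR,
\]
which is linear in $H$. All spaces of matrices and operators carry the Frobenius
inner product. Finally, for distinct elements $f,f'$ of an orthonormal basis
$\basis$ of $\R^n$, let
\[
K(f,f'):=f^\t[T(f),T(f')]f',\qquad
\Delta(f,f'):=\max_{f''\in\basis\setminus\{f,f'\}}|K(f,f'')-K(f',f'')|,
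\]
where an empty maximum is $0$.

\subsection{Trees without Cherries}

\begin{algorithm}[t]
\caption{Tree ECA, with three words}\label{alg:three}
{\bf Input:} the moments $\mu$, $\Pairs$ and $\Triples$.
\begin{enumerate}
\item {\bf Whiten:} Find a whitening matrix $W$, and form $T$, $R$ and $D$.
\item {\bf Find a basis:} Project a standard Gaussian symmetric matrix onto
$\ker D$. Let $\basis$ be an orthonormal eigenbasis of the result.
\item {\bf Group:} Join $f,f'\in\basis$ if $\Delta(f,f')=0$. Create an internal
node $v$ for each connected component. Let $V_v$ be the span of the component and
$\Pi_v$ the orthogonal projector onto it.
\item {\bf Order:} For each $v$, pick $f$ in its component and set
$\lambda_v=(\I-\Pi_v)T(f)f$. Declare $v\prec u$ if $\Pi_u\lambda_v\ne0$. Then pick
$f'\ne f$ in the component of $v$ or of a descendant, and set
$\kappa_v=K(f,f')$ and $b_v=\|\lambda_v\|^2-\kappa_v$.
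\item {\bf Split:} Draw a standard Gaussian $\theta\in\R^n$. For each $v$, put
$x=\Pi_v\theta$ and diagonalize
\[
\begin{pmatrix}\Pi_vT(x)\Pi_v&\sqrt{b_v}\,x\\ \sqrt{b_v}\,x^\t&0\end{pmatrix}
\quad\text{on }V_v\oplus\R .
\]
Scale each eigenvector to the form $(\xi_c,\sqrt{b_v})$. It gives a child $c$ of $v$,
with $\lambda_c=\lambda_v+\xi_c$ and $\pi_c=b_v/(\|\xi_c\|^2+b_v)$. This child is the
internal node with that value of $\lambda$ if there is one, and a new leaf otherwise.
\item {\bf Reconstruct:} Set $a_r=g^{-1}(b_r)$. From the root down, for
$c\in\ch(v)$, set
\[
\alpha_c=\pi_ca_v,\qquad
a_c=g^{-1}\bigl(g(\alpha_c)\,\pi_cb_c/b_v\bigr)\quad\text{if $c$ is internal}.
\]
Compute $s_v$ from \eqref{eq:scalars}. Return the tree, $\alpha$, and the topics
$O_i=\mu+(W^+)^\t\sum_{i\preceq c\prec r}\xi_c/s_{\pa(c)}$.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Three words]\label{thm:three}
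Suppose that $\tree$ has no cherry. With probability $1$, and up to a relabeling of
the topics, Algorithm~\ref{alg:three} has the following guarantees.
\begin{itemize}
\item (Tree Recovery) It returns $\tree$.
\item (Topic Recovery) It returns every column of $O$.
\item (Parameter Recovery) It returns $\alpha_c$ for every $c\ne r$.
\end{itemize}
It uses polynomially many (in $d$ and $k$) arithmetic operations and
eigendecompositions, on matrices of polynomial size.
\end{theorem}

For the proof we define, in terms of the model, the quantities that the algorithm
claims to compute. For internal $v$, let $m_{v,j}:=\E[h_v^j]$, which is an explicit
product of beta moments, and put
\begin{equation}\label{eq:scalars}
s_v:=\frac{2\,m_{v,3}}{(a_v+2)\,m_{v,2}},\qquad
\rho_v:=\frac{m_{v,3}^2}{m_{v,2}^3},\qquad b_v:=\rho_v\,g(a_v).
\end{equation}
Define mean topics from the leaves up by $O_v:=\sum_{c\in\ch(v)}\pi_cO_c$, so that
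$O_r=\mu$. For $c\in\ch(v)$, set
\[
\xi_c:=s_vW^\t(O_c-O_v),\qquad \lambda_r:=0,\qquad \lambda_c:=\lambda_v+\xi_c .
\]
Let $V_v$ be the span of $\{\xi_c:c\in\ch(v)\}$, with orthogonal projector $\Pi_v$.
Let $P_v:=\sum_{w\preceq v}\Pi_w$, summed over internal nodes, so that $P_i=0$ for a
leaf $i$. For internal $v$, put
\[
\kappa_v:=\|\lambda_v\|^2-b_v,\qquad
\omega_v:=\kappa_v-\kappa_{\pa(v)}\quad(v\ne r),\qquad \omega_r:=\kappa_r .
\]
The argument uses three lemmas, all proved in Appendix~\ref{app:moments}. The first
describes the whitened moments.

\begin{lemma}\label{lem:moments}
The spaces $V_v$ form an orthogonal decomposition of $\R^n$, and
$\dim V_v=|\ch(v)|-1$. For $c,c'\in\ch(v)$,
\begin{equation}\label{eq:gram}
\sum_{c\in\ch(v)}\pi_c\xi_c=0,\qquad
\sum_{c\in\ch(v)}\pi_c\xi_c\xi_c^\t=b_v\Pi_v,\qquad
\dotp{\xi_c,\xi_{c'}}=b_v\Bigl(\frac{\mathbf 1\{c=c'\}}{\pi_c}-1\Bigr).
\end{equation}
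For $x\in V_v$, with
$F_v(x):=b_v^{-1}\sum_{c\in\ch(v)}\pi_c\dotp{\xi_c,x}\xi_c\xi_c^\t$, we have
\begin{align}
T(x)&=F_v(x)+x\lambda_v^\t+\lambda_vx^\t+\sum_{c\in\ch(v)}\dotp{\xi_c,x}P_c,
\label{eq:slice}\\
F_v(x)\xi_c&=\dotp{\xi_c,x}\xi_c-b_vx\qquad(c\in\ch(v)).\label{eq:local}
\end{align}
\end{lemma}

The second is the central identity. It shows that $R$ is diagonal, and that its
eigenvalue jumps at a node exactly when that node is nontrivial.

\begin{lemma}\label{lem:comm}
For every leaf $i$,
\begin{equation}\label{eq:leaf}
T(\lambda_i)=\lambda_i\lambda_i^\t+S_i,\qquad\text{where}\quad
S_i:=\sum_v\kappa_{v\wedge i}\Pi_v=\sum_{v\succ i}\omega_vP_v .
\end{equation}
For $x\in V_v$ and $y\in V_w$,
\begin{equation}\label{eq:comm}
[T(x),T(y)]=\kappa_{v\wedge w}\,(xy^\t-yx^\t).
\end{equation}
Equivalently, $R(A)=\sum_v\omega_vP_vAP_v$. For an internal child $c$ of $v$,
\begin{equation}\label{eq:jump}
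b_v/\pi_c=\rho_c\,g(\alpha_c),\qquad
\omega_c=\rho_c\bigl(g(\alpha_c)-g(a_c)\bigr).
\end{equation}
\end{lemma}

The third is purely combinatorial.

\begin{lemma}\label{lem:path}
Assign the elements of a finite set $\basis$ to the internal nodes of a rooted tree.
Suppose each internal node receives at least one element, and receives at least two
together with its descendants. Let $\kappa_v$ be any real numbers, and suppose
$K(f,f')=\kappa_{v\wedge w}$ whenever $f\ne f'$ are assigned to $v$ and $w$. Then, for
such $f$ and $f'$,
\[
\Delta(f,f')=\max\bigl\{|\kappa_u-\kappa_{v\wedge w}|:
u\text{ is on the path from $v$ to $w$}\bigr\}.
\]
In particular, $|\kappa_u-\kappa_{\pa(u)}|\le2\Delta(f,f')$ for every edge
$\{u,\pa(u)\}$ of this path.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Call an orthonormal basis \emph{adapted} if each of its vectors lies in some $V_v$.
The rank of $P_v$ is one less than the number of leaves below $v$. With no cherries
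it is at least two for every internal $v$. By \eqref{eq:comm}, Lemma~\ref{lem:path}
therefore applies to every adapted basis. By \eqref{eq:jump}, $\omega_v\ne0$ for all
internal $v\ne r$.

\emph{Steps 2 and 3.} We have $L_H(x\wedge y)=Hx\wedge y+x\wedge Hy$. If $H$ preserves
every $V_v$, then $D(H)=0$ by \eqref{eq:comm}. Conversely, let $H$ be any symmetric
matrix and let $f,f',f''$ be distinct vectors of an adapted basis. The coefficient of
$f\wedge f''$ in $D(H)(f'\wedge f'')$ is
\[
\bigl(K(f,f'')-K(f',f'')\bigr)\,f^\t Hf' .
\]
Hence $\Delta(f,f')\,|f^\t Hf'|\le\|D(H)\|_\F$. If $P_vf=f$ and $P_vf'=0$, then
$\Delta(f,f')\ge|\omega_v|/2$ by Lemma~\ref{lem:path}. Summing squares over these pairs
gives
\begin{equation}\label{eq:rigid}
|\omega_v|\,\|[H,P_v]\|_\F\le2n\,\|D(H)\|_\F .
\end{equation}
So $\ker D$ consists exactly of the symmetric matrices that preserve every $V_v$. A
Gaussian element of this space almost surely has distinct eigenvalues, and then
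$\basis$ is adapted. By Lemma~\ref{lem:path}, $\Delta(f,f')=0$ exactly when $f$ and
$f'$ lie in the same $V_v$. Thus Step 3 finds the spaces $V_v$.

\emph{Step 4.} By \eqref{eq:slice}, $(\I-\Pi_v)T(f)f=\lambda_v$ for every unit
$f\in V_v$. If $v\preceq c$ for a child $c$ of $u$, then $\Pi_u\lambda_v=\xi_c\ne0$.
Otherwise $\Pi_u\lambda_v=0$. So the order is correct. The vector $f'$ exists because
$P_v$ has rank at least two, and $K(f,f')=\kappa_v$.

\emph{Step 5.} We have $\Pi_vT(x)\Pi_v=F_v(x)$. By \eqref{eq:local},
$(\xi_c,\sqrt{b_v})$ is an eigenvector with eigenvalue $\dotp{\xi_c,\theta}$. By
\eqref{eq:gram}, these vectors form an orthogonal basis of $V_v\oplus\R$ and the formula
for $\pi_c$ holds. The eigenvalues are almost surely distinct. Different nodes $u,w$
have $\lambda_u\ne\lambda_w$, as their components in $V_{u\wedge w}$ differ. So the
children are identified correctly.

\emph{Step 6.} Since $\rho_r=1$, we have $b_r=g(a_r)$. Dividing $b_c=\rho_cg(a_c)$ by
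the first identity in \eqref{eq:jump} gives the recursion for $a_c$. Finally, the sum
$\sum_{i\preceq c\prec r}\xi_c/s_{\pa(c)}$ telescopes to $W^\t(O_i-\mu)$.
\end{proof}

\begin{remark}[The case of LDA]
For a tree of depth one, $R$ is $-g(\alpha_0)$ times the identity. This gives
$\alpha_0$ in closed form, and Step 5 is then ECA. For any other tree without
cherries, $R$ has at least two eigenvalues, so no LDA model with independent topics
has the same trigram statistics.
\end{remark}

\subsection{Arbitrary Trees}

\begin{algorithm}[t]
\caption{Tree ECA, with four words}\label{alg:four}
{\bf Input:} the moments $\mu$, $\Pairs$, $\Triples$ and $\Quad$.
\begin{enumerate}
\item {\bf Fit three moments:} Run Algorithm~\ref{alg:three}. Call the result
$(\tree^\circ,\alpha^\circ,O^\circ)$, with proportions $h^\circ$ and fourth moment
$\Quad^\circ$.
\item {\bf Find the excess:} For $i<j$, let $\beta_{ij}$ be the $(i,i,j,j)$ entry of
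$((O^\circ)^+)^{\otimes4}(\Quad-\Quad^\circ)$.
\item {\bf Restore the cherries:} For each pair with $\beta_{ij}\ne0$, let $\sigma^2$
and $\gamma$ be the variance and skewness of
$\mathrm{Beta}(\alpha_i^\circ,\alpha_j^\circ)$, and put
$\nu_{ij}=\E[(h_i^\circ+h_j^\circ)^4]\,\sigma^4(6+\frac32\gamma^2)$. Insert a trivial
node $v$ above $i$ and $j$, so that $\alpha_v=\alpha_i^\circ+\alpha_j^\circ$. Reset it
to the solution $a$ of
\[
\frac1{a+3}=\frac1{\alpha_v+3}-\frac{\beta_{ij}}{\nu_{ij}} .
\]
Return the resulting model.
\end{enumerate}
\end{algorithm}

We can now state the main result.

\begin{theorem}[Latent Dirichlet-tree allocation]\label{thm:four}
Consider any Dirichlet-tree prior on $k\ge3$ linearly independent topics. With
probability $1$, and up to a relabeling of the topics, Algorithm~\ref{alg:four} returns
the tree $\tree$, all columns of $O$, and all parameters $\alpha_c$. Its cost is
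polynomial, as in Theorem~\ref{thm:three}.
\end{theorem}

\begin{proof}
Reset every cherry $v$ to $\alpha_v$. This makes it trivial, so delete it. Call the
resulting signed model $\model^\circ$ the \emph{surrogate}. The parent of a deleted
node has at least three children afterwards, so the surrogate has no cherry. Each
remaining internal node keeps its values of $a$ and $\alpha$, so none is trivial. By
Lemma~\ref{lem:reset}, the surrogate satisfies Assumption~\ref{as:rank} and has the
observed moments up to order three. By Theorem~\ref{thm:three}, Step 1 returns it.

The true model is obtained from the surrogate by inserting each cherry $v$ again and
resetting it to $a_v$. For a cherry with leaves $i,j$ we have
$(O^\circ)^+y_v=\sigma(e_i-e_j)$, with $\sigma$ as in Step 3. So
Lemma~\ref{lem:reset} gives
\[
((O^\circ)^+)^{\otimes4}(\Quad-\Quad^\circ)
=\sum_{\text{cherries }v=\{i,j\}}\nu_{ij}
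\Bigl(\frac1{\alpha_v+3}-\frac1{a_v+3}\Bigr)(e_i-e_j)^{\otimes4}.
\]
Thus $\beta_{ij}=0$ unless $i$ and $j$ form a cherry $v$, in which case
\begin{equation}\label{eq:beta}
\beta_{ij}=\nu_{ij}\Bigl(\frac1{\alpha_v+3}-\frac1{a_v+3}\Bigr)\ne0 .
\end{equation}
Step 3 therefore finds exactly the cherries and resets each one to $a_v$.
\end{proof}

\begin{remark}[Other observations]
Theorems~\ref{thm:three} and~\ref{thm:four} use the words only through the moments of
$Oh$. They hold for any observations that are conditionally independent given $h$,
have conditional mean $Oh$, and have finite moments of the orders used.
\end{remark}

\section{Sample Complexity}\label{sec:samples}

A node with $a_v$ very close to $\alpha_v$ cannot be detected from a finite sample. A
node that is only just detectable has its subspace estimated poorly.
Algorithm~\ref{alg:emp} drops nodes of the first kind by thresholding. It repairs the
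error caused by nodes of the second kind by solving \eqref{eq:leaf} for $\lambda_i$.
This works because $P_v$ enters that equation multiplied by $\omega_v$, which is small
exactly when $P_v$ is hard to estimate.

Let $\pmin:=\min_i\E[h_i]$, let $\sigma_k(O)$ be the least singular value of $O$, and
let $B$ be any number with
\[
B\ \ge\ \max\Bigl\{k,\ \frac1{\pmin},\ \frac1{\sigma_k(O)},\
\max_c\alpha_c,\ \max_c\frac1{\alpha_c}\Bigr\}.
\]

\begin{algorithm}[t]
\caption{Empirical tree ECA}\label{alg:emp}
{\bf Input:} $N$ documents; the number $k$; thresholds $\tau_0,\tau_1,\tau_2,\tau_3$.
\begin{enumerate}
\item {\bf Estimate and whiten:} Form the symmetrized empirical moments. Set
$\hat W=\hat U\hat\Sigma^{-1/2}$, using the top $n$ eigenpairs of $\widehat\Pairs$.
Form $\hat T$, $\hat R$ and $\hat D$.
\item {\bf Find the tree:} Run Steps 2--5 of Algorithm~\ref{alg:three} with three
changes. Replace $\ker D$ by the span of the right singular vectors of $\hat D$ with
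singular value at most $\tau_1$. Join $f,f'$ if $\hat\Delta(f,f')\le\tau$, for one $\tau$
drawn uniformly from $[\tau_2,2\tau_2]$. In Steps 4 and 5, treat vectors within distance
$\tau_0$ as equal.
\item {\bf Refine the leaves:} For each leaf $i$, let
$\hat S_i=\sum_v\hat\kappa_{v\wedge i}\hat\Pi_v$ and
$\Psi(\lambda)=\hat T(\lambda)-\lambda\lambda^\t-\hat S_i$. Let $\hat J$ be the
derivative of $\Psi$ at the current $\hat\lambda_i$. Keeping $\hat J$ fixed, repeat
$\lceil\log_2N\rceil$ times:
\[
\hat\lambda_i\gets\hat\lambda_i-\hat J^+\Psi(\hat\lambda_i).
\]
\item {\bf Reconstruct:} Let $\hat\lambda_v$ be the point of least norm in the affine
hull of $\{\hat\lambda_i:i\prec v\}$. Recompute
$\hat\xi_c=\hat\lambda_c-\hat\lambda_v$, then
$\hat b_v=-\dotp{\hat\xi_c,\hat\xi_{c'}}$ for any two children, and then
$\hat\pi_c\propto1/(\|\hat\xi_c\|^2+\hat b_v)$, normalized over $\ch(v)$. Run Step 6 of
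Algorithm~\ref{alg:three}.
\item {\bf Restore the cherries:} Run Steps 2 and 3 of Algorithm~\ref{alg:four}, using
the pairs with $|\hat\beta_{ij}|>\tau_3$.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Sample complexity]\label{thm:samples}
There are universal constants $c_0,\dots,c_3$ and $C$ with the following property. Fix
$\delta\in(0,1)$, take $N$ independent four-word documents, and suppose that
\[
\eps:=\frac{1+\sqrt{\ln(4/\delta)}}{\sqrt N}\le B^{-C}.
\]
Set $\tau_0=B^{-c_0}$ and $\tau_j=B^{c_j}\eps$ for $j=1,2,3$. With probability at least
$1-\delta$ over the documents, a run of Algorithm~\ref{alg:emp} achieves the following
with probability at least $3/4$, after a relabeling of the topics.
\begin{itemize}
\item (Topic Recovery) $\|\hat O_i-O_i\|_2\le B^C\eps$ for every $i$.
\item (Tree Recovery) The returned tree is obtained from $\tree$ by deleting only nodes
with $|a_v-\alpha_v|\le B^C\eps$. If there are no such nodes, it is $\tree$.
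\item (Parameter Recovery) $|\hat\alpha_c-\alpha_c|\le B^C\eps$ for every node $c\ne r$
of the returned tree.
\end{itemize}
The cost is polynomial in $N$, $d$ and $k$. If $\tree$ has no cherry, the same holds
for three-word documents, with Step 5 omitted.
\end{theorem}

Appendix~\ref{app:samples} contains the proof.

\section{Discussion: Depth}

One might expect a deeper hierarchy to need moments of higher order, or to lose a
constant factor in accuracy at each level. Neither happens. All levels appear side by
side in the single operator $R$, and the only recursion down the tree that the
algorithm uses is nonexpansive in suitable coordinates.

We have not optimized the exponent $C$. For plain LDA with known $\alpha_0$ we claim no
improvement over the bounds of \citet{AFHKL12} and \citet{AGHKT14}, which in particular
need no lower bound on $\alpha_0$. The gain is in the class of priors and in not having
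to know the prior. Our proofs do not cover hierarchies in which a node has several
parents.

\appendix

\section{Analysis with Dirichlet-Tree Factors}\label{app:moments}

\subsection{The proof of Lemma~\ref{lem:moments}}

For $c\in\ch(v)$, let $q_c:=W^\t(O_c-O_v)=\xi_c/s_v$. Then
$\sum_{c\in\ch(v)}\pi_cq_c=0$, which is the first identity in \eqref{eq:gram}. Define
\[
Y_v:=\sum_{c\in\ch(v)}\phi_cq_c,\qquad
X_v:=h_vY_v=W^\t\Bigl(\sum_{c\in\ch(v)}h_cO_c-h_vO_v\Bigr).
\]
The sum of the $X_v$ telescopes to $X:=W^\t(Oh-\mu)$. We have $\E[XX^\t]=\I$ and
$T(x)=\E[XX^\t\dotp{x,X}]$. Because $\sum_c\alpha_cq_c=0$, the Dirichlet moment formulas
\citep[Lemma B.1]{AFHKL12} reduce to
\begin{equation}\label{eq:dir}
\E[Y_v]=0,\qquad \E[Y_v^{\otimes2}]=\frac{\sum_c\pi_cq_c^{\otimes2}}{a_v+1},\qquad
\E[Y_v^{\otimes3}]=\frac{2\sum_c\pi_cq_c^{\otimes3}}{(a_v+1)(a_v+2)} .
\end{equation}
The Dirichlet vector at $v$ is independent of $h_v$, and it enters $X_w$ only when
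$w\preceq v$. Conditioning on all other Dirichlet vectors gives the following rule.
\begin{itemize}
\item[$(*)$] A tensor product of the $X_w$ has mean zero if some node occurs in it
exactly once and none of its strict descendants occurs.
\end{itemize}

{\bf Second moments:} By $(*)$, the $X_v$ are uncorrelated, so $\sum_v\Cov(X_v)=\I$. Since
$b_v=s_v^2(a_v+1)/m_{v,2}$, equation \eqref{eq:dir} gives
$\Cov(X_v)=b_v^{-1}\sum_c\pi_c\xi_c\xi_c^\t$. This matrix has range $V_v$ and can be written
as $A_vA_v^\t$, where $A_v$ has $|\ch(v)|-1$ columns. These numbers of columns add up to
$n$. Placing the $A_v$ side by side therefore gives a square matrix $A$ with $AA^\t=\I$,
whose columns must be orthonormal. This proves the orthogonal decomposition and shows that
$\Cov(X_v)=\Pi_v$.

Let $M$ have columns $\sqrt{\pi_c/b_v}\,\xi_c$ for $c\in\ch(v)$. Then $MM^\t=\Pi_v$, so
$M^\t M$ is a projector of rank $|\ch(v)|-1$. Its kernel is spanned by the unit vector
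$(\sqrt{\pi_c})_c$. This gives the last identity in \eqref{eq:gram}. It follows that
$F_v(\xi_c)=\xi_c\xi_c^\t-b_v\Pi_v$. Since $F_v(x)\xi_c=F_v(\xi_c)x$, we obtain
\eqref{eq:local}.

{\bf Third moments:} By $(*)$, the only triples of nodes that contribute to
$\E[X^{\otimes3}]$ are $(w,w,w)$ and the permutations of $(w,w,u)$ with $w\prec u$. For the
first kind, \eqref{eq:dir} gives
\[
\E[X_w^{\otimes3}]=\frac{s_wm_{w,2}}{a_w+1}\sum_{c\in\ch(w)}\pi_cq_c^{\otimes3}
=\frac1{b_w}\sum_{c\in\ch(w)}\pi_c\xi_c^{\otimes3}.
\]
For the second kind, let $c$ be the child of $u$ with $w\preceq c$. Then $h_w$ is
$h_u\phi_c$ times an independent factor. Weighting the Dirichlet law at $u$ by $\phi_c^2$
adds $2$ to $\alpha_c$, which changes the mean of $Y_u$ to $2q_c/(a_u+2)$. Hence
\[
\frac{\E[h_w^2X_u]}{m_{w,2}}=\frac{m_{u,3}}{m_{u,2}}\cdot\frac{2q_c}{a_u+2}=\xi_c,
\qquad\text{so}\qquad \E[X_w\otimes X_w\otimes X_u]=\Pi_w\otimes\xi_c .
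\]
Summing over $u\succ w$ gives $\Pi_w\otimes\lambda_w$. Therefore, for every $x\in\R^n$,
\[
T(x)=\sum_w\Bigl(F_w(x)+\Pi_wx\lambda_w^\t+\lambda_wx^\t\Pi_w+\dotp{\lambda_w,x}\Pi_w\Bigr).
\]
If $x\in V_v$, then $\dotp{\lambda_w,x}$ equals $\dotp{\xi_c,x}$ when
$w\preceq c\in\ch(v)$, and it vanishes when $w\not\prec v$. This proves
\eqref{eq:slice}.\qed

\subsection{The proof of Lemma~\ref{lem:comm}}

{\bf The leaves:} Let $x\in V_v$. We use \eqref{eq:slice} to show that
\begin{equation}\label{eq:act}
T(x)\lambda_i=\dotp{\lambda_i,x}\lambda_i+\kappa_{v\wedge i}\,x .
\end{equation}
Suppose first that $i\not\prec v$. Then $P_v\lambda_i=0$, so $\dotp{\lambda_i,x}=0$ and
$T(x)\lambda_i=\dotp{\lambda_v,\lambda_i}x$. The paths to $v$ and $i$ leave $u=v\wedge i$
through different children. By \eqref{eq:gram},
$\dotp{\lambda_v,\lambda_i}=\|\lambda_u\|^2-b_u=\kappa_u$, as required.

Suppose next that $i\preceq c\in\ch(v)$. Then $\lambda_i=\lambda_v+\xi_c+P_c\lambda_i$, and
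\eqref{eq:local} gives
\[
T(x)\lambda_i=\dotp{\xi_c,x}\xi_c-b_vx+\|\lambda_v\|^2x
+\dotp{\xi_c,x}(\lambda_v+P_c\lambda_i)=\dotp{\lambda_i,x}\lambda_i+\kappa_vx .
\]
This proves \eqref{eq:act}. Since $T(\lambda_i)x=T(x)\lambda_i$, equation \eqref{eq:leaf}
follows. The two expressions for $S_i$ agree because $\kappa_u=\sum_{v\succeq u}\omega_v$.
The same relation gives the stated form of $R$ from \eqref{eq:comm}.

{\bf The commutators:} By \eqref{eq:gram}, $\lambda_v=\sum_{c\in\ch(v)}\pi_c\lambda_c$. So
the span of the leaf vectors $\lambda_i$ contains every $\xi_c$ and is all of $\R^n$. It is
thus enough to check \eqref{eq:comm} on each $\lambda_i$. Let $x\in V_v$ and $y\in V_w$.
Applying \eqref{eq:act} twice,
\begin{equation}\label{eq:threeterms}
[T(x),T(y)]\lambda_i=\kappa_{v\wedge i}\dotp{\lambda_i,y}x
-\kappa_{w\wedge i}\dotp{\lambda_i,x}y+(\kappa_{w\wedge i}-\kappa_{v\wedge i})\,T(x)y .
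\end{equation}
We must show that this equals
$\kappa_{v\wedge w}(\dotp{\lambda_i,y}x-\dotp{\lambda_i,x}y)$. Recall that
$\dotp{\lambda_i,x}=0$ unless $i\prec v$, and $\dotp{\lambda_i,y}=0$ unless $i\prec w$. By
antisymmetry there are three cases.
\begin{itemize}
\item $v=w$. The last term vanishes. The first two vanish unless $i\prec v$, and then both
coefficients are $\kappa_v$.
\item $v$ and $w$ are incomparable. Then $T(x)y=0$ by \eqref{eq:slice}. If $i\prec w$ then
$v\wedge i=v\wedge w$, and if $i\prec v$ then $w\wedge i=v\wedge w$.
\item $w\preceq c\in\ch(v)$. Then $T(x)y=\dotp{\xi_c,x}y$, and the first term of
\eqref{eq:threeterms} is $\kappa_v\dotp{\lambda_i,y}x$. If $i\preceq c$, then
$\dotp{\xi_c,x}=\dotp{\lambda_i,x}$ and $v\wedge i=v$, so the last two terms add up to
$-\kappa_v\dotp{\lambda_i,x}y$. Otherwise $w\wedge i=v\wedge i$, so the last term vanishes
and the second is $-\kappa_v\dotp{\lambda_i,x}y$.
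\end{itemize}

{\bf The jumps:} Let $c$ be an internal child of $v$. By independence and the beta moments,
\[
\frac{\rho_c}{\rho_v}=\frac{\E[\phi_c^3]^2}{\E[\phi_c^2]^3}
=\frac{(\alpha_c+2)^2}{(a_v+2)^2}\cdot\frac{a_v(a_v+1)}{\alpha_c(\alpha_c+1)}
=\frac{g(a_v)}{\pi_c\,g(\alpha_c)} .
\]
This is the first identity in \eqref{eq:jump}. The second follows from
$\omega_c=\|\xi_c\|^2+b_v-b_c=b_v/\pi_c-b_c$.\qed

\subsection{The proof of Lemma~\ref{lem:path}}

Let $f''$ be assigned to a node $z$. Either $v\wedge z=w\wedge z$, or one of these two nodes
is $v\wedge w$ and the other lies on the path from $v$ to $w$. So $\Delta(f,f')$ is at most
the stated maximum.

Conversely, let $u\ne v\wedge w$ lie on the path, say with $v\preceq u$. If $u\ne v$, take
$f''$ assigned to $u$. If $u=v$, take $f''\ne f$ assigned to $v$ or to a descendant. In both
cases $f''\notin\{f,f'\}$, $K(f,f'')=\kappa_u$, and
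$K(f',f'')=\kappa_{v\wedge w}$.\qed

\section{Sample Complexity Analysis}\label{app:samples}

We write $s\lesssim t$ if $s\le B^ct$ for a universal constant $c$, and $s\asymp t$ if also
$t\lesssim s$. A quantity is \emph{small} if it is at most $B^{-c}$ for a sufficiently large
universal $c$. A signed model is \emph{moderate} if $\|O\|$, $1/\sigma_k(O)$, $1/\pmin$, and
all $\alpha_c^{\pm1}$ are $\lesssim1$. The true model is moderate.

The constants are chosen in the order $c_0,c_1,c_2,c_3,C$. An implied constant depends only
on those already fixed. Since $C$ is chosen last, $\eps$, $\tau_1$, $\tau_2$ and $\tau_3$ may
be taken as small as any step requires.

\subsection{Perturbation Lemmas}

We use the following standard facts \citep{SS90}. A symmetric perturbation of norm $\eta$
moves eigenvalues by at most $\eta$. It moves a spectral projector separated by a gap $\ell$
by $O(\eta/\ell)$. If $A$ has least singular value $\sigma\ge2\eta$, a perturbation of norm
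$\eta$ moves $A^+$ by $O(\eta/\sigma^2)$. We also use the following estimate.

\begin{lemma}[\citealp{Minami96}; see also \citealp{APSSS17}]\label{lem:minami}
Let $A$ be a fixed real symmetric $n\times n$ matrix, and let $\Gamma$ be diagonal with
independent standard Gaussian entries. The probability that $A+\Gamma$ has at least two
eigenvalues in a given interval of length $\ell$ is $O(n^2\ell^2)$, uniformly in $A$.
\end{lemma}

\begin{lemma}\label{lem:scales}
The following hold in a moderate model, for small $\eta$.
\begin{enumerate}
\item The numbers $a_v$, $\pi_c$, $m_{v,j}$ ($j\le4$), $\rho_v$, $s_v$, $b_v$ and
$\|\lambda_u-\lambda_w\|$ ($u\ne w$), and the nonzero eigenvalues of $\Pairs$, are all
$\asymp1$. For internal $v\ne r$, $|\omega_v|\asymp|a_v-\alpha_v|$.
\item Changing $O$ and each $\alpha_c$ by at most $\eta$ changes the $s_v$, and the moments
of $h$ and $Oh$ up to order four, by $\lesssim\eta$. Deleting any set of nodes with
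$|a_v-\alpha_v|\le\eta$ gives a moderate model and changes these moments by $\lesssim\eta$.
\item If the empirical moments up to order three are within $\eta$ of those of the model,
then it has a whitening matrix $W$ for which $\|\hat W-W\|$, $\|\hat W^+-W^+\|$ and
$\|\hat T-T\|$ are $\lesssim\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. We have $\pmin\le\pi_c\le1-\pmin$, and $\pmin^j\le m_{v,j}\le1$ by Jensen's inequality.
This handles the scalars. By \eqref{eq:gram}, $\|\xi_c\|\asymp1$, and
$\|\xi_c-\xi_{c'}\|\asymp1$ for siblings. Up to sign, the component of $\lambda_u-\lambda_w$
in $V_{u\wedge w}$ is one of these vectors. The claim on $\omega_v$ follows from
\eqref{eq:jump} and $g'(a)=-4a/(a+2)^3$.

Given $y\in\R^k$, set $y_v=\sum_{c\in\ch(v)}\pi_cy_c$ at internal nodes. The decomposition in
Appendix~\ref{app:moments} gives
\[
\Var\dotp{y,h}=\sum_v\frac{m_{v,2}}{a_v+1}\sum_{c\in\ch(v)}\pi_c(y_c-y_v)^2
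\gtrsim\sum_i(y_i-y_r)^2,
\]
by Cauchy--Schwarz along each path from the root. So the $n$ nonzero eigenvalues of $\Cov(h)$
are $\gtrsim1$, and the same holds for $\Pairs=O\Cov(h)O^\t$.

2. A monomial moment of $h$ of order at most four is a product of $O(k)$ factors of the form
$\alpha_c+j$ or $(a_v+j)^{-1}$ with $0\le j\le3$. So is each $m_{v,j}$. Their logarithmic
derivatives in $\alpha$ are therefore $\lesssim1$, which gives the first claim. For the
second, visit the nodes to be deleted from the leaves up, replacing each $\alpha_v$ by the
current sum of its children's parameters. This changes each parameter by at most $k\eta$ and
makes those nodes trivial.

3. We follow \citet[Lemma C.1]{AFHKL12}. Let $\Pi$ project onto $\range(\Pairs)$, and let
$A=\hat W^\t\Pairs\hat W$. By part 1 and the facts above, $\|\hat W\|\lesssim1$,
$\|\Pi\hat W-\hat W\|\lesssim\eta$ and $\|A-\I\|\lesssim\eta$. Take $W=\Pi\hat WA^{-1/2}$.
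\end{proof}

In the next three subsections, $\model$ is a moderate model with no cherries and no trivial
nodes, whose moments up to order three are within $\lesssim\eps$ of the empirical ones. We
whiten it as in Lemma~\ref{lem:scales}. Then $\hat T$, $\hat R$ and $\hat D$ are within some
$\eps_1\lesssim\eps$ of $T$, $R$ and $D$.

\subsection{Tree Accuracy}

A \emph{coordinate projector} is a projector onto the span of a subset of the basis $\basis$
computed by the algorithm.

\begin{lemma}\label{lem:basis}
For a suitable $c_1$ there is $\eps_2\lesssim\eps$ such that, with probability at least
$0.98$, every internal $v$ has a coordinate projector $\tilde P_v$ with
$|\omega_v|\,\|\tilde P_v-P_v\|\le\eps_2$. Here $\tilde P_r=\I$.
\end{lemma}

\begin{proof}
Let $G$ be the Gaussian matrix, $\mathcal E$ the projector onto the selected singular vectors
of $\hat D$, and $H=\mathcal EG$. By Markov's inequality, $\|G\|_\F\le10n$ with probability at
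least $0.99$. In a fixed adapted basis, split $G=G_1+G_2$ into its diagonal and off-diagonal
parts, which are independent. Since $D(G_1)=0$,
\[
\|H-(G_1+\mathcal EG_2)\|_\F=\|G_1-\mathcal EG_1\|_\F
\le\|\hat D(G_1)\|_\F/\tau_1\le10n\eps_1/\tau_1 .
\]
Condition on $G_2$ and apply Lemma~\ref{lem:minami} to $G_1+\mathcal EG_2$. Use $O(n/\ell)$
intervals of length $2\ell$, spaced $\ell$ apart and covering $[-20n,20n]$. The probability
that two eigenvalues in this range are within $\ell$ of each other is $O(n^3\ell)$. This is at
most $0.01$ when $\ell$ is a small constant times $n^{-3}$. If $\|G\|_\F\le10n$, the range
contains the whole spectrum.

Choose $c_1$ so that $10n\eps_1/\tau_1\le\ell/4$. Then, with probability at least $0.98$, the
eigenvalues of $H$ are $\ell/2$ apart and $\|D(H)\|_\F\le10n(\tau_1+\eps_1)\lesssim\eps$. By
\eqref{eq:rigid}, $|\omega_v|\|[H,P_v]\|_\F\lesssim\eps$.

In the eigenbasis $\basis$ of $H$, the off-diagonal part of $P_v$ has Frobenius norm at most
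$(2/\ell)\|[H,P_v]\|_\F$. Since $P_v$ is a projector, each diagonal entry $p$ has $p(1-p)$
equal to the squared norm of the rest of its row. So $p$ is within that norm of $0$ or $1$.
Rounding the diagonal gives $\tilde P_v$.
\end{proof}

We assume this event from now on. Put
\[
\eta:=\tau_2+\eps/\tau_2=B^{c_2}\eps+B^{-c_2}.
\]
We can make $\eta$ as small as needed by taking $c_2$ large and then $C$ large.

\begin{lemma}\label{lem:tree}
For $c_2$ large, the following holds with probability at least $0.99$ over $\tau$. There is a
moderate model $\model'$ without cherries, obtained from $\model$ by deleting nodes with
$|a_v-\alpha_v|\lesssim\tau_2$, whose internal nodes correspond to the components found by the
algorithm. Marking its quantities with primes, and whitening it suitably, we have:
\begin{enumerate}
\item $\|\hat\mu-\mu'\|$, $\|\hat W^+-W'^+\|$ and $\|\hat T-T'\|$ are $\lesssim\tau_2$;
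\item $\|\hat\Pi_v-\Pi'_v\|\lesssim\eta$;
\item $|\hat K(f,f')-\kappa'_v|\lesssim\tau_2$ if $f$ is in the component of $v$, and
$f'\ne f$ is in that of $v$ or of a descendant;
\item $|\omega_v'|\,\|\hat P_v-P_v'\|\lesssim\tau_2$, where
$\hat P_v:=\sum_{w\preceq v}\hat\Pi_w$.
\end{enumerate}
The implied constants do not depend on $c_2$.
\end{lemma}

\begin{proof}
{\bf Rounding:} Call an internal node \emph{firm} if it is the root or if
$|\omega_v|\ge10\eps_2$. For firm nodes, $\|\tilde P_v-P_v\|\le0.1$. A product of coordinate
projectors has norm $0$ or $1$. So these $\tilde P_v$ have the same ranks, inclusions and
orthogonality relations as the $P_v$.

Delete the internal nodes that are not firm. Assign each $f\in\basis$ to the lowest firm $v$
with $\tilde P_vf=f$. By the equality of ranks, this assignment meets the conditions of
Lemma~\ref{lem:path}. The operator $\hat R$ is within $\lesssim\eps$ of
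\[
A\mapsto\sum_{v\text{ firm}}\omega_v\tilde P_vA\tilde P_v .
\]
Let $\tilde\kappa_v$ be the sum of $\omega_u$ over firm $u\succeq v$. For $f,f'$ assigned to
$v,w$, let $\tilde K(f,f'):=\tilde\kappa_{v\wedge w}$, with the ancestor taken in the firm tree,
and define $\tilde\Delta$ from $\tilde K$. Then $|\hat K-\tilde K|$ and
$|\hat\Delta-\tilde\Delta|$ are $\lesssim\eps$. The probability that $\tau$ falls between
$\hat\Delta(f,f')$ and $\tilde\Delta(f,f')$ for some pair is thus $\lesssim\eps/\tau_2$, which
is at most $0.01$ for $c_2$ large. Outside this event, the algorithm joins exactly the pairs
with $\tilde\Delta\le\tau$.

{\bf The components:} We apply Lemma~\ref{lem:path} to $\tilde K$. Vectors at the same node are
joined. If vectors at $v$ and $w$ are joined, then the vectors at every node of the path between
them are joined to those at $v\wedge w$. So each component is a connected piece of the firm tree.

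Call the top node of each piece \emph{kept}. A kept node $v\ne r$ is not joined to its parent in
the firm tree, so $|\omega_v|>\tau$. If $v$ is firm and not kept, some joined pair has a path
using the edge above $v$, so $|\omega_v|\le2\tau$. Nodes that are not firm satisfy this bound as
well, for $c_2$ large.

Let $\model'$ be $\model$ with all internal nodes deleted except the kept ones. Deletion creates
no cherry. By Lemma~\ref{lem:scales}, the deleted nodes have $|a_v-\alpha_v|\lesssim\tau_2$, the
model $\model'$ is moderate, and claim 1 holds with $\|W'-W\|\lesssim\tau_2$.

{\bf Comparing the models:} Let $v$ be kept. By a dimension count, the range of $P_v$ is spanned
by the vectors $W^\t(O_i-O_j)$ with $i,j\prec v$, and likewise for $P_v'$. The matrix
$W'^\t(W^+)^\t$ maps the first range onto the second and is within $\lesssim\tau_2$ of $\I$.
Hence $\|P_v'-P_v\|\lesssim\tau_2$. Also $\hat P_v=\tilde P_v$ is within $\eps_2/\tau$ of $P_v$.
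Subtracting the projectors of the children of $v$ in $\model'$ gives claim 2.

Take orthonormal vectors $x\in V_v$ and $y\in\range(P_v)$, so that
$R(x\wedge y)=\kappa_v\,x\wedge y$. They lie within $\lesssim\tau_2$ of some $x'\in V_v'$ and
$y'\in\range(P_v')$, and $R'(x'\wedge y')=\kappa_v'\,x'\wedge y'$. Since
$\|R-R'\|\lesssim\tau_2$, we get $|\kappa_v-\kappa_v'|\lesssim\tau_2$. For $f,f'$ as in claim 3,
$\tilde K(f,f')$ differs from $\kappa_v$ by a signed sum of the $\omega_u$ of deleted nodes. This
proves claim 3.

In the same way, $|\omega_v'-\omega_v|\lesssim\tau_2$. Claim 4 now follows from
$|\omega_v|\|\hat P_v-P_v\|\le\eps_2$ and $\|P_v-P_v'\|\lesssim\tau_2$.
\end{proof}

From here until Section~\ref{app:complete} we work with $\model'$ and drop the primes. Choose
$c_0$ so that $\|\lambda_u-\lambda_w\|\ge3\tau_0$ for all $u\ne w$. Lemma~\ref{lem:scales} allows
this with $c_0$ independent of $c_1$ and $c_2$, because the bounds that make $\model'$ moderate do
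not depend on them.

\begin{lemma}\label{lem:coarse}
If $\eta$ is small, then with probability at least $0.98$ over $\theta$, Step 2 of
Algorithm~\ref{alg:emp} finds the tree of $\model'$. Moreover, for every leaf $i$,
\[
\|\hat\lambda_i-\lambda_i\|\lesssim\eta,\qquad \|\hat S_i-S_i\|\lesssim\tau_2 .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:tree}, each $f$ in the component of $v$ is within $\lesssim\eta$ of a unit vector
of $V_v$. So $\hat\lambda_v$ and $\hat\Pi_u\hat\lambda_v$ have error $\lesssim\eta$, and the test
with tolerance $\tau_0$ finds the correct order. Then $|\hat\kappa_v-\kappa_v|\lesssim\tau_2$ and
$|\hat b_v-b_v|\lesssim\eta$.

With probability at least $0.98$, we have $\|\theta\|\lesssim1$, and the $O(k^2)$ Gaussian variables
$\dotp{\xi_c,\theta}$ and $\dotp{\xi_c-\xi_{c'},\theta}$ (for siblings $c\ne c'$) are all
$\gtrsim1$ in absolute value. Extend the matrix of the splitting step by zero to $\R^{n+1}$. Its
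$|\ch(v)|$ nonzero eigenvalues are then separated by $\gtrsim1$ from one another and from $0$. The
empirical matrix differs from it by $\lesssim\eta$. So the unit eigenvectors have error
$\lesssim\eta$, up to sign. Their last coordinates are $\pm\sqrt{\pi_c}$, so each $\hat\xi_c$ and
$\hat\lambda_c$ has error $\lesssim\eta$. The matching with tolerance $\tau_0$ is therefore correct.

Finally, $\hat S_i=\sum_{v\succ i}\hat\omega_v\hat P_v$, where the $\hat\omega_v$ are the increments
of $\hat\kappa$. Each term satisfies
\[
\|\hat\omega_v\hat P_v-\omega_vP_v\|\le|\hat\omega_v-\omega_v|+|\omega_v|\|\hat P_v-P_v\|
\lesssim\tau_2. \qedhere
\]
\end{proof}

\subsection{Refinement Accuracy}

The next lemma shows that \eqref{eq:leaf} is well conditioned however small the $\omega_v$ are.

\begin{lemma}\label{lem:jac}
For a leaf $i$, let $J(x):=T(x)-x\lambda_i^\t-\lambda_ix^\t$. Then $\|x\|\lesssim\|J(x)\|$ for all
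$x\in\R^n$.
\end{lemma}

\begin{proof}
Put $E=\|J(x)\|$. We bound each $\Pi_wx$.

Suppose $w$ is not an ancestor of $i$. Let $c$ and $c'$ be the children of $w\wedge i$ toward $i$ and
toward $w$, and let $z=\xi_{c'}-\xi_c$. For $y\in V_w$ we have $T(z)y=\dotp{\xi_{c'},z}y$,
$\dotp{\lambda_i,z}=\dotp{\xi_c,z}$ and $\dotp{\lambda_i,y}=0$. So
$y^\t J(x)z=\|z\|^2\dotp{x,y}$, which gives $\|\Pi_wx\|\lesssim E$.

Now let $v$ be an ancestor of $i$, let $c$ be its child toward $i$, and let $c'$ be any other child.
By Lemma~\ref{lem:moments}, $T(\xi_c)\xi_{c'}=-b_v(\xi_c+\xi_{c'}+\lambda_v)$. Using
\eqref{eq:gram},
\begin{equation}\label{eq:sibling}
\xi_c^\t J(x)\xi_{c'}=-b_v\bigl(\dotp{\lambda_v,x}+\dotp{\xi_{c'},x}/\pi_c\bigr).
\end{equation}
Multiply by $\pi_{c'}$, sum over $c'\ne c$, and use $\sum_{c'\ne c}\pi_{c'}\xi_{c'}=-\pi_c\xi_c$.
This gives $|\dotp{\xi_c,x}-(1-\pi_c)\dotp{\lambda_v,x}|\lesssim E$, that is,
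\[
|\dotp{\lambda_c,x}-(2-\pi_c)\dotp{\lambda_v,x}|\lesssim E .
\]
Since $2-\pi_c\le1/\pi_c$, the product of the factors $2-\pi_c$ along any part of the path to $i$ is
at most $1/\pmin$. As $\lambda_r=0$, we get $|\dotp{\lambda_u,x}|\lesssim E$ for all $u\succeq i$.
Together with \eqref{eq:sibling}, this shows $|\dotp{\xi_{c''},x}|\lesssim E$ for every child $c''$
of $v$. The second identity in \eqref{eq:gram} then gives $\|\Pi_vx\|\lesssim E$.
\end{proof}

\begin{lemma}\label{lem:refine}
If $\eta$ is small, then after Step 3 of Algorithm~\ref{alg:emp} we have
$\|\hat\lambda_i-\lambda_i\|\lesssim\tau_2$ for every leaf $i$.
\end{lemma}

\begin{proof}
We have $\|\hat J-J\|\lesssim\eta$. By Lemma~\ref{lem:jac}, $\hat J$ is injective and
$\|\hat J^+\|\le L$ for some $1\le L\lesssim1$. By \eqref{eq:leaf} and Lemmas~\ref{lem:tree}
and~\ref{lem:coarse}, $\|\Psi(\lambda_i)\|_\F\lesssim\tau_2$.

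Let $e_0$ be the initial error $\hat\lambda_i-\lambda_i$, and let $e$ be the current one. Since $\Psi$
is quadratic,
\[
\Psi(\lambda_i+e)=\Psi(\lambda_i)+\hat Je+ee_0^\t+e_0e^\t-ee^\t .
\]
So the next error has norm at most $L\|\Psi(\lambda_i)\|_\F+L(2\|e_0\|+\|e\|)\|e\|$. For small $\eta$
we have $\|e_0\|\le1/(6L)$ and $L\|\Psi(\lambda_i)\|_\F\le1/(12L)$. By induction, the error stays at
most $1/(6L)$, and each step takes $\|e\|$ to at most $L\|\Psi(\lambda_i)\|_\F+\|e\|/2$. The final
error is at most $2L\|\Psi(\lambda_i)\|_\F+1/N\lesssim\tau_2$.
\end{proof}

We now fix $c_2$ large enough for Lemmas~\ref{lem:tree}, \ref{lem:coarse} and~\ref{lem:refine}. From
here on, $\tau_2\lesssim\eps$.

\subsection{Reconstruction Accuracy}

\begin{lemma}\label{lem:recon}
Step 4 of Algorithm~\ref{alg:emp} returns the topics and parameters of $\model'$ with error
$\lesssim\eps$.
\end{lemma}

\begin{proof}
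Fix a leaf $j$, and suppose $|\dotp{x,\lambda_i-\lambda_j}|\le E$ for all leaves $i$. Each $\lambda_v$
is a convex combination of leaf vectors, so $|\dotp{x,\xi_c}|\le2E$ for all $c$. By \eqref{eq:gram},
$\|x\|\lesssim E$. Thus the square matrix with columns $\lambda_i-\lambda_j$, $i\ne j$, has least
singular value $\gtrsim1$, and so does any subset of its columns.

The affine hull of $\{\lambda_i:i\prec v\}$ is $\lambda_v+\range(P_v)$, and $P_v\lambda_v=0$. So its
point of least norm is $\lambda_v=(\I-AA^+)\lambda_j$, where $j\prec v$ and $A$ has columns
$\lambda_i-\lambda_j$ for the other leaves $i\prec v$. By Lemma~\ref{lem:refine}, $\hat\lambda_v$ has
error $\lesssim\eps$. By \eqref{eq:gram}, so do $\hat\xi_c$, $\ln\hat b_v$ and $\ln\hat\pi_c$.

It remains to control the recursion down the tree. With $\psi(a):=-\ln g(a)$, it reads
\[
\psi(a_r)=-\ln b_r,\qquad \psi(a_c)=\psi(\pi_ca_v)+\ln\frac{b_v}{\pi_cb_c}.
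\]
The function $\chi(a):=a\psi'(a)=a^2/((a+1)(a+2))$ is increasing and less than $1$. Regard
$\psi(\pi a)$ as a function of $\psi(a)>0$ and $\ln\pi\le0$. Its partial derivatives are
$\chi(\pi a)/\chi(a)$ and $\chi(\pi a)$, and both lie in $(0,1]$. So the errors in $\psi(a_v)$ at
most add along a path, and they remain $\lesssim\eps$. Since $\psi(a_v)\gtrsim1$, the estimates stay
positive and the recursion is well defined.

As $\psi'\asymp1$ on $[a_v/2,2a_v]$, the estimates $\hat a_v$ and $\hat\alpha_c$ have error
$\lesssim\eps$. By Lemma~\ref{lem:scales}, so does $\hat s_v$. The formula for $\hat O_i$ and claim 1
of Lemma~\ref{lem:tree} finish the proof.
\end{proof}

\subsection{Completing the Proof}\label{app:complete}

\begin{proof}[Proof of Theorem~\ref{thm:samples}]
For $j\le4$, the tensor $x_1\otimes\dots\otimes x_j$ is a standard basis vector. Its empirical mean has
expected Frobenius error at most $N^{-1/2}$, and changing one document changes this error by at most
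$\sqrt2/N$. By McDiarmid's inequality, all four errors are at most $\eps$ with probability at least
$1-\delta$. Symmetrizing does not increase them, and the central moments then have error $O(\eps)$.

Next we check that the surrogate $\model^\circ$ is moderate. At each cherry, $|\gamma|\lesssim1$. For
$a$ between $a_v$ and $\alpha_v$, the roots of \eqref{eq:roots} therefore satisfy $|z_\pm|\asymp1$ and
$z_+-z_-\ge2$, and their derivatives in $(a,\gamma)$ are $\lesssim1$. So the new leaf parameters and
mean proportions are $\asymp1$. The old and the new pair of topics are both obtained from $(O_v,y_v)$
by a matrix $\bigl(\begin{smallmatrix}1&1\\ z_+&z_-\end{smallmatrix}\bigr)$, whose singular values are
$\asymp1$. Different cherries involve different columns, so the singular values of $O^\circ$ are
$\asymp1$.

Apply Lemmas~\ref{lem:basis}--\ref{lem:recon} with $\model=\model^\circ$. Their failure probabilities
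add up to less than $1/4$. On success, Steps 1--4 return $\tree^\circ$ with some nodes deleted, each
having $|a_v-\alpha_v|\lesssim\eps$. They also return $O^\circ$ and the remaining $\alpha_c^\circ$ with
error $\lesssim\eps$. If $\tree$ has no cherry, the surrogate is the true model and we are done, having
used three words.

In general, Lemma~\ref{lem:scales} shows that the fourth moment of the fitted model is within
$\lesssim\eps$ of $\Quad^\circ$. Hence $|\hat\beta_{ij}-\beta_{ij}|\lesssim\eps$. Choose $c_3$ so that
this error is at most $\tau_3$.

Every selected pair is then a true cherry, and its leaves are siblings in the fitted tree. We have
$\nu_{ij}\asymp1$, and the estimates of $\nu_{ij}$, $\alpha_v$, $\gamma$, $O_v$ and $y_v$ have error
$\lesssim\eps$. By \eqref{eq:beta}, so does the estimate of $a_v$. By the bound on the derivatives of
$z_\pm$, so do the two restored topics and their parameters.

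A cherry that is not selected has $|\beta_{ij}|\le2\tau_3$, so $|a_v-\alpha_v|\lesssim\eps$ by
\eqref{eq:beta}. The theorem allows it to be deleted. By the same derivative bound, its two surrogate
topics and their parameters are already within $\lesssim\eps$ of the true ones. All other topics and
parameters are the same in the surrogate as in the true model. Taking $C$ large enough proves the three
claims.
\end{proof}

\end{document}
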